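# Benign Overfitting Is Miscalibration: A Universal Law for Cross-Entropy Training

Claude

*Autonomous unpublished manuscript*

## Abstract

When a classifier is trained for many epochs, its test loss often rises while its ability to separate the classes does not deteriorate. We give an exact account of this phenomenon for kernel models. Suppose that a kernel overfits benignly in *regression* and memorizes all inputs at the same speed. We prove that, under cross-entropy training, its test logits converge to a universal function of the true class probabilities and of the rescaled training time. The function depends on neither the kernel nor the input distribution, and the result extends uniformly to infinite training time, where the logits become proportional to the centered probabilities. The function is invertible for binary gradient flow and for the regularization path with any number of classes. In these cases the refinement error stays Bayes optimal for every proper loss, and all overfitting is calibration error that a known map removes. Finally, we show that the stopping criterion changes the rate of convergence. For a fixed Sobolev kernel with spikes, refining and then calibrating attains the minimax rate, which can be arbitrarily close to $n^{-1}$. Stopping on the test loss is limited to $n^{-4/5}$, even after the best possible recalibration.

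## 1 Introduction

Predicted probabilities are useful for decisions only if they can be taken at face value, and models that fit their training labels tend to be overconfident (Guo et al., 2017). The usual remedy is to stop training when the held-out loss is smallest, and then to recalibrate.

Berta et al. (2025) questioned the first step. A proper loss is the sum of a calibration error and a refinement error, and they showed that the latter is the loss left after optimal post-processing. In their experiments the two errors are minimized at different epochs, so they recommend stopping on refinement alone. Their theory concerns regularized linear classifiers on Gaussian mixtures, for which numerical evaluation of asymptotic formulas shows gains of up to 25%. They leave open how the decomposition relates to benign overfitting.

Two questions lie behind this proposal. Why should memorizing noisy labels distort the predicted probabilities without destroying the information they contain? And can stopping on the loss cost more than a constant factor? We answer both for kernel models, and benign overfitting supplies the mechanism.

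In Section 3, we state our assumptions. They concern only the leave-one-out behavior of the minimum-norm interpolant in regression. They involve no Gaussian design, no parametric model for the labels, and no explicit spectral condition.

In Section 4, we show that these assumptions determine the cross-entropy training path, from the onset of memorization to infinite time. We solve the limit in closed form for two classes, and invert it for the multi-class regularization path by computing the stationary distribution of a Markov chain. This gives the limits of both terms of the decomposition.

In Section 5, we quantify the cost of stopping on the loss. Calibration error initially grows like the fourth power of the training time. This forces the loss minimizer to stop polynomially too early, and no post-processing recovers what has not yet been learned.

## 2 Related work

**Calibration in high dimensions.** Bai et al. (2021), Clarté et al. (2022a,b) and Li and Sur (2025) characterize miscalibration and its correction for Gaussian or random-feature designs with single-index labels. Clarté et al. already distinguish the regularization that minimizes the loss from the one that minimizes the error rate. In our setting the class probabilities are nonparametric and the distortion is nonlinear.

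**Benign overfitting.** Bartlett et al. (2020, 2021) explain benign interpolation in regression by a spiky component that acts as a ridge penalty. Haas et al. (2023) construct spiky-smooth kernels and networks with this property in fixed dimension, and El Karoui (2010) shows that high-dimensional input noise perturbs kernel matrices in a similar way.

In classification, the max-margin solution equals the least-squares interpolant when every sample is a support vector (Muthukumar et al., 2021; Wang et al., 2021). Closest to our work, Shamir (2022) shows that appending nearly orthogonal features to a fixed-dimensional input turns the binary max-margin classifier into a weighted squared-hinge minimizer; see also Montanari et al. (2019). Zhou et al. (2022) identify the Moreau envelope as the effective loss for Gaussian designs. These works anticipate the endpoint of our path and the form of its ridge version. We obtain the whole path, including gradient flow, from a regression hypothesis.

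**Early stopping.** Soudry et al. (2018) explain the logarithmic growth of the test logloss at a fixed sample size. Wei et al. (2017) prove optimal rates for early stopping with smooth kernels. Wu et al. (2025) and Buna et al. (2026) separate early-stopped from interpolating linear classifiers on Gaussian data, and Boncoraglio and Zdeborová (2026) study when stopping helps kernel gradient flow with the square loss. To our knowledge, no earlier result separates the rates of loss-based and refinement-based stopping.

## 3 Setting

**Notation.** There are $k\ge2$ classes, identified with their one-hot vectors. Logits lie in $V=\{v\in\mathbb R^k:\sum_jv_j=0\}$, $\sigma$ is the softmax, and $\ell(v,y)=-y\cdot\log\sigma(v)$. The distribution of $(X,Y)$ and the kernel $K$ may depend on the sample size $n$. Labels are noisy: $\eta(x)=\mathbb E[Y|X=x]$ lies in the set $\Delta^\circ$ of probability vectors with all entries at least a fixed $\eta_0>0$. We write $\eta-\frac1k$ for the centered vector, and $o(1)$ for a quantity that tends to zero in probability. Predictors are compared on a fresh input through
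$$\mathsf d(f,f')=\mathbb E_X\min\{|f(X)-f'(X)|,1\}.$$

### 3.1 Calibration and refinement errors

Let $\bar\eta_f=\mathbb E[Y|f(X)]$. For a proper loss with finite entropy function $e$, the risk of the prediction $\sigma(f)$ decomposes as (Bröcker, 2009)
$$\operatorname{Risk}(f)=\mathcal K(f)+\mathcal R(f),\qquad \mathcal R(f)=\mathbb E\,e(\bar\eta_f).$$
The calibration error $\mathcal K(f)$ is the expected divergence between $\sigma(f)$ and $\bar\eta_f$. The refinement error $\mathcal R(f)$ is the smallest risk of a measurable function of $f$ (Berta et al., 2025). It is at least the Bayes risk $\operatorname{Risk}^*=\mathbb E\,e(\eta(X))$.

### 3.2 Benign kernels

Draw $2n$ independent inputs, and assume that their Gram matrix $\mathbf K$ is almost surely invertible. For $v\in\mathbb R^{2n}$, let $(Wv)_i$ be the value at $x_i$ of the minimum-norm interpolant of $(x_j,v_j)_{j\ne i}$. Let $\gamma_i=1/(\mathbf K^{-1})_{ii}$. This is the squared distance from the $i$th feature vector to the span of the others, so it measures how easily sample $i$ can be memorized on its own.

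We assume that there are a number $\gamma>0$ and a function $g$, both allowed to depend on $n$, with the following properties. The function $g$ takes values in a fixed compact subset of $(0,\infty)$, and we write $\theta=(\eta,g)$.

**(A1) Benign overfitting in regression.** For every continuous $\psi$, with $v_i=\psi(\theta(x_i))$,
$$\tfrac1n\|W\|_F^2+\tfrac1n\textstyle\sum_i\big((Wv)_i-v_i\big)^2=o(1).$$

**(A2) Memorization speed.** $\ \frac1n\sum_i\big(\gamma/\gamma_i-1/g(x_i)\big)^2=o(1)$.

The two terms in (A1) are the leave-one-out variance and squared bias. By Markov's inequality, (A1) holds whenever interpolation of $2n-1$ noisy samples is consistent in mean square for the targets $\psi\circ\theta$. We call the kernel *homogeneous* if $g\equiv1$.

**Proposition 3.1.** *Let $x$ have a component $\bar x$ with a fixed law $P$. Suppose that $\theta$ is a function of $\bar x$ and stays in a compact subset of $L^2(P)$. Let $K_0$ be a fixed bounded kernel in $\bar x$ whose RKHS is separable and dense in $L^2(P)$. If*
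$$\mathbf K=\mathbf K_0+\gamma\big(\operatorname{diag}g(x_i)+S\big),\qquad \|S\|_{\rm op}=o(1),\qquad \inf_n\gamma>0,\qquad \gamma/n\to0,$$
*then (A1) and (A2) hold.*

This covers the spiked kernels $K_0+\gamma\mathbf 1\{x=x'\}$ for every non-atomic input law. It also covers the ordinary Gaussian kernel $\exp(-|x-x'|^2/2)$ on inputs $x=(\bar x,\omega)$, where $\omega$ is irrelevant noise, uniform on a unit sphere of dimension $p\gg n$. Both examples are homogeneous (Appendix B).

### 3.3 Two training paths

Given $n$ training samples, we minimize $\frac1n\sum_i\ell(f(x_i),y_i)$ over $V$-valued functions with coordinates in the RKHS. We consider

- **gradient flow** from $f=0$, run for time $t$, with $\tau=\gamma t/n$;
- the **ridge path** with penalty $\frac\lambda2\|f\|^2$, with $\tau=\gamma/(n\lambda)$.

In both cases the predictor is denoted by $f_\tau$. Individual labels are memorized when $\tau$ is of order one.

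## 4 A universal law of miscalibration

Proofs for this section are in Appendices A and B.

### 4.1 The limit

Consider inputs with class probabilities $\eta$. A fresh input receives a logit $u$. A training input with label $y$ receives $u+b_y$, where $b_y$ is what the model has memorized about it. The shared part $u$ adapts much faster than the memorized parts, and keeps the average residual at zero. This suggests the equations
$$\sum_y\eta_y\,\sigma(u+b_y)=\eta,\qquad
\begin{cases}\partial_\tau b_y=y-\sigma(u+b_y),\ \ b_y|_{\tau=0}=0&\text{(flow)},\\ b_y=\tau\,(y-\sigma(u+b_y))&\text{(ridge)}.\end{cases}\tag{1}$$
They have a unique solution $u_\tau(\eta),b_\tau(\eta,y)\in V$, which is smooth in $(\tau,\eta)$ (Appendix B). Neither the kernel nor the input distribution appears in them.

**Theorem 4.1 (Universal law).** *Assume (A1) and (A2). For either path and any $k\ge2$:*

*(a) For all $0<\tau_0<T<\infty$,*
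$$\sup_{\tau_0\le\tau\le T}\mathsf d\big(f_\tau,\;u_{g\tau}(\eta)\big)=o(1).$$

*(b) For every sequence $T_n\to\infty$,*
$$\sup_{\tau\ge T_n}\mathsf d\Big(\frac{f_\tau}{\log\tau},\;\eta-\frac1k\Big)=o(1).$$

At $\tau=0$, equation (1) gives $\sigma(u)=\eta$. Overfitting thus carries the logits from log-probabilities to a multiple of the probabilities themselves. Part (b) places no upper limit on the training time.

### 4.2 Inverting the law

**Proposition 4.2.** *(a) Consider the flow with $k=2$. Write $\eta$ for the probability of the first class and $z_\tau(\eta)$ for the difference of the two coordinates of $u_\tau$. Then*
$$z_\tau(\eta)=\operatorname{logit}\eta+\eta\log\Big(1+\frac w\eta\Big)-(1-\eta)\log\Big(1+\frac w{1-\eta}\Big),\tag{2}$$
*where $w\ge0$ solves*
$$2\tau=2w+(1-\eta)\log\Big(1+\frac w\eta\Big)+\eta\log\Big(1+\frac w{1-\eta}\Big).\tag{3}$$
*The map $z_\tau:(0,1)\to\mathbb R$ is a bijection with positive derivative. For $\eta\ne\frac12$, the confidence $|z_\tau(\eta)|$ is strictly increasing in $\tau$. As $\tau\to0$,*
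$$z_\tau(\eta)-\operatorname{logit}\eta=2\tau^2\eta(1-\eta)(2\eta-1)\,(1+O(\tau)).$$

*(b) For the ridge path and any $k$, the map $u_\tau$ is injective. Given $u=u_\tau(\eta)$, solve $b_y=\tau(y-\sigma(u+b_y))$ for each label $y$. Then $\eta$ is the unique stationary distribution of the Markov chain whose transition row from $y$ is $\sigma(u+b_y)$.*

We therefore define a recalibration map by a measurable choice of
$$\pi_\tau(v)\in\operatorname*{argmin}_{\eta\in\Delta^\circ}|u_\tau(\eta)-v|.$$
Its parameter is the rescaled training time, so it requires no held-out labels.

**Corollary 4.3 (Overfitting is miscalibration).** *Assume (A1) and (A2) with $g\equiv1$. Consider the flow with $k=2$, or the ridge path with any $k$. For every $\tau_0>0$ and every proper loss with finite entropy,*
$$\sup_{\tau\ge\tau_0}\mathbb E_X|\pi_\tau(f_\tau(X))-\eta(X)|^2=o(1),\qquad \sup_{\tau\ge\tau_0}\mathcal R(f_\tau)-\operatorname{Risk}^*=o(1).\tag{4}$$
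*For the Brier score, uniformly on compact subsets of $\tau>0$,*
$$\mathcal K(f_\tau)=\mathbb E|\sigma(u_\tau(\eta))-\eta|^2+o(1).$$
*For the logloss, uniformly over $\tau\ge T_n\to\infty$,*
$$\mathcal K(f_\tau)\ge\big(\mathbb E[\max_j\eta_j-|\eta|^2]-o(1)\big)\log\tau.$$
*For the flow with $k\ge3$, (4) holds with $\tau_0$ replaced by any $T_n\to\infty$.*

Thus the test logloss can diverge while the model retains, asymptotically, all the information that $X$ carries about $Y$.

**Remark 4.4 (Temperature scaling is not enough).** Let $k=2$ and fix the law of $\eta$. By Theorem 4.1(b), rescaled late logits can converge to $\operatorname{logit}\eta$ only if $\operatorname{logit}\eta=c(2\eta-1)$ almost surely. This forces $|2\eta-1|$ to take at most one nonzero value. The loss after temperature scaling, which Berta et al. use to estimate refinement, can therefore report a deterioration that the true refinement error does not suffer.

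**Remark 4.5 (Homogeneity matters).** Consider the binary flow with nonconstant $g$. Fix $\tau$ and put $\eta(x)=z_{g(x)\tau}^{-1}(1)$. By Proposition 4.2, $\eta$ is nonconstant, yet the limit in Theorem 4.1(a) is a constant predictor. Unequal memorization speeds can make the limit merge inputs with different class probabilities.

## 5 The price of stopping on the loss

We now take $k=2$, gradient flow and the logloss. Let $X$ be uniform on the torus $\mathbb R^d/\mathbb Z^d$, with $d\ge2$. Fix $s>d$ and set
$$K(x,x')=K_0(x,x')+\gamma\mathbf 1\{x=x'\},\qquad K_0(x,x')=\sum_{\xi\in\mathbb Z^d}(1+|\xi|^2)^{-s}e^{2\pi i\xi\cdot(x-x')}.$$
This is the spiky-smooth kernel of Haas et al. (2023) with spikes of zero width. The RKHS $H$ of $K_0$ is the Sobolev space of order $s$.

Let $\mathcal P$ be the class of $\eta$ with values in $[\frac14,\frac34]$ and $\|\eta\|_H\le2^s$. Its minimax rate for squared error, and hence for excess logloss, is $\varepsilon_n=n^{-2s/(2s+d)}$ (Yang, 1999). Put $\nu=\gamma/n$.

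**Theorem 5.1.** *Suppose that $1/n\le\nu\le\varepsilon_n$.*

*(a) (Refine, then calibrate.) Uniformly over $\mathcal P$, at $\tau=\nu/\varepsilon_n$ the predictor $z_\tau^{-1}(f_{\tau,1}-f_{\tau,2})$ has excess logloss $O_P(\varepsilon_n)$. In particular,*
$$\inf_\tau\mathcal R(f_\tau)-\operatorname{Risk}^*=O_P(\varepsilon_n).$$

*(b) (Stop on the loss, then calibrate.) Suppose also that $\nu^{4/5}\ge\varepsilon_n$. Then $\inf_\tau\operatorname{Risk}(f_\tau)-\operatorname{Risk}^*=O_P(\nu^{4/5})$ on $\mathcal P$, and this rate cannot be improved by recalibration. For all $A\ge1$ and $\epsilon>0$, there are $c>0$ and $\eta_n\in\mathcal P$ such that, for large $n$, the following holds with probability at least $1-\epsilon$. Every time $\hat\tau$ whose excess risk is within a factor $A$ of the smallest on the path satisfies*
$$\mathcal R(f_{\hat\tau})-\operatorname{Risk}^*\ge c\,\nu^{4/5}.$$

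The proof is in Appendix C. Two special cases give the following worst-case excess losses after recalibration.

| Spike height | Stop on refinement | Stop on the loss |
|---|---|---|
| $\gamma=1$, with $s>2d$ | $n^{-2s/(2s+d)}$ | $n^{-4/5}$ |
| $\gamma=n\varepsilon_n$ (optimal for interpolation in regression) | $\varepsilon_n$ | $\varepsilon_n^{4/5}$ |

The exponent comes from Proposition 4.2. The part of the signal that has not yet been learned costs $\nu/\tau$, while miscalibration costs $\tau^4$. The loss balances these at $\tau=\nu^{1/5}$, although only the second can be repaired afterwards. The lower bound grants the loss-based rule exact knowledge of the test loss and of the best measurable recalibration map, so more validation data would not help it.

## 6 Conclusion

For homogeneous kernels, benign overfitting in regression makes overfitting in classification follow a single law. Where that law is invertible, memorization costs nothing asymptotically in refinement, and reacting to it by stopping early can cost a power of $n$.

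Several limitations remain. We have not proved that the gradient flow law is injective at intermediate times when $k\ge3$. Our results concern fixed features and probabilities bounded away from zero, so they cover neither feature learning nor the linear Gaussian model of Berta et al. Theorem 5.1 compares population stopping criteria, and does not analyze their estimation. It would be useful to test whether the maps (2) describe the reliability diagrams of trained networks better than a temperature does.

## Appendix A: Proof of Theorem 4.1

### A.1 Reduction to a finite sample

Draw $2n$ labeled samples and group them in pairs. A fair coin chooses the training point in each pair, and $o_i\in\{0,1\}$ indicates the training points. For scalar or vector arrays, put
$$\langle a,b\rangle=\tfrac1n\textstyle\sum_{i\le2n}a_i\cdot b_i,\qquad \|a\|^2=\langle a,a\rangle,\qquad M=\gamma\mathbf K^{-1},\qquad\|h\|_M^2=\langle h,Mh\rangle.$$
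Matrices act on the sample index, and products such as $ga$ are entrywise.

Let $h_i=f_\tau(x_i)$, $r_i=o_i(y_i-\sigma(h_i))$ and $F(h)=\frac1n\sum_io_i\ell(h_i,y_i)$. Both paths have the form $f_\tau=\gamma^{-1}\sum_iK(\cdot,x_i)a_i$, with
$$Mh=a,\qquad a=\textstyle\int_0^\tau r\ \text{ (flow)},\qquad a=\tau r\ \text{ (ridge)}.$$
So $h$ follows the gradient flow of $F$ in the $M$-metric, or minimizes $F+\|\cdot\|_M^2/(2\tau)$. In either case, convexity gives
$$F(h)\le F(\tilde h)+\|\tilde h\|_M^2/(2\tau)\quad\text{for all }\tilde h.\tag{5}$$

For $v\in V$, let $p=\sigma(v)$ and $m_j=v_y-v_j$. Since $p_j\le e^{-m_j}$, for every $\mu\ge0$ we have
$$(y-p)\cdot v=\textstyle\sum_{j\ne y}p_jm_j\le\mu(1-p_y)+ke^{-\mu}.\tag{6}$$
In particular $r_i\cdot h_i\le k$. As $\|h\|_M^2$ equals $2\int_0^\tau\langle r,h\rangle$ or $\tau\langle r,h\rangle$, we obtain
$$F(h)\le\log k,\qquad|a_i|\le\sqrt2\,\tau,\qquad\|h\|_M^2\le2k\tau.\tag{7}$$

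It suffices to prove the theorem with $\mathbb E_X$ replaced by the average over the $n$ held-out points. Indeed, choose a rational $\tau$ that nearly attains the supremum of $\mathsf d$, as a function of the training sample. The held-out points are independent of that sample, so Hoeffding's inequality applies at this $\tau$.

### A.2 Three lemmas

Block inversion gives the classical leave-one-out identity (Rippa, 1999)
$$M=\operatorname{diag}(\gamma/\gamma_i)\,(I-W).\tag{8}$$

**Lemma A.1.** *Let $v_i=\psi(\theta_i)$ and $\xi_i=o_i\varphi(\theta_i,y_i)$, where $\psi,\varphi$ are continuous and $\sum_y\eta_y\varphi(\theta,y)=0$. Then $\|v\|_M=o(1)$ and $\|\xi\|_M^2=\langle\xi,\xi/g\rangle+o(1)$. Moreover,*
$$\langle a,v\rangle=o(1),\qquad\|h\|_M^2\ge2\langle\xi,a\rangle-\langle\xi,\xi/g\rangle-o(1),\tag{9}$$
*uniformly over $\tau\le T$ and over families of $\psi,\varphi$ that are compact in the supremum norm.*

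*Proof.* By (A1), $\|v-Wv\|=o(1)$. Given the inputs and coins, $\mathbb E\|W\xi\|^2\le C\|W\|_F^2/n=o(1)$. The first two claims follow from (8), (A2) and Cauchy–Schwarz. For a single pair $\psi,\varphi$, (9) follows from $\langle a,v\rangle=\langle h,Mv\rangle$, (7) and $\|h-\xi\|_M^2\ge0$. Since $a$ is bounded, the terms of (9) are Lipschitz in $\psi,\varphi$ for the supremum norm. A finite net gives uniformity. ∎

The next lemma shows that the assumptions alone split every predictor into a memorized part and a low-dimensional part.

**Lemma A.2.** *There is a subspace $\mathcal E\subset V^{2n}$, determined by the inputs and satisfying $\dim\mathcal E/n=o(1)$, such that every $h\in V^{2n}$ has the two decompositions*

1. *$h=g\,Mh+v+e$, with $v\in\mathcal E$ and $\|e\|\le o(1)\|Mh\|$;*
2. *$h=z+v$, with $v\in\mathcal E$ and $\langle z,z/g\rangle\le(1+o(1))\|h\|_M^2$.*

*The $o(1)$ terms do not depend on $h$.*

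*Proof.* A matrix with squared Frobenius norm $\epsilon^4n$ has at most $\epsilon^2n$ singular values above $\epsilon$. Apply this to $W$ and to $\operatorname{diag}(g_i\gamma/\gamma_i)-I$, and multiply out (8). We get
$$\operatorname{diag}(g_i)M=I+S+B,\qquad\|S\|_{\rm op}=o(1),\qquad\operatorname{rank}B/n=o(1).$$
The identity $h=(I+S)^{-1}(g\,Mh)-(I+S)^{-1}Bh$ gives the first decomposition.

For the second, let $z$ be the $M$-orthogonal projection of $h$ on $\ker B$. Then $\|h\|_M^2\ge\|z\|_M^2=\langle z/g,(I+S)z\rangle$. Take for $\mathcal E$ the sum of the range of $(I+S)^{-1}B$ and the $M$-orthogonal complement of $\ker B$, both in $V^{2n}$. ∎

Let $j(v)$ be the first index at which $v$ is minimal. Call a bounded function $\psi(v,\theta,y,o)$ *$R$-simple* if it is continuous in $(v,\theta)$ on $\{|v|_\infty\le R\}$, and depends on $v$ only through $j(v)$ outside this cube. Let $\bar\psi(v,\theta)$ be its mean over $y\sim\eta$ and a fair coin $o$.

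**Lemma A.3.** *Uniformly over $v\in\mathcal E$, and over any family of $R$-simple functions that is compact in the supremum norm,*
$$\tfrac1n\textstyle\sum_i\big[\psi(v_i,\theta_i,y_i,o_i)-\bar\psi(v_i,\theta_i)\big]=o(1).$$

*Proof.* By a finite net, it is enough to treat one $\psi$. Condition on the inputs and fix $\epsilon>0$. Take $m$ hyperplanes comprising the faces of the cube, a fine grid, and the sets $\{v_j=v_l\}$, so that the signs of a point with respect to them determine $\psi$ within $\epsilon$.

The signs of $v_1,\dots,v_{2n}$ are those of $2nm$ affine functions on $\mathcal E$. They form at most $\sum_{j\le\dim\mathcal E}2^j\binom{2nm}{j}=e^{n\,o(1)}$ patterns. Choose one representative per pattern, apply Hoeffding's inequality over the $n$ independent pairs, and take a union bound. ∎

### A.3 Bounded times: part (a)

Define the reference arrays
$$u_i^*=u_{g_i\tau}(\eta_i),\qquad a_i^*=o_i\,b_{g_i\tau}(\eta_i,y_i)/g_i,\qquad h^*=u^*+ga^*,\qquad r_i^*=o_i(y_i-\sigma(h_i^*)).$$
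They are bounded and smooth in $(\tau,\theta_i)$. By (1), $a^*=\int_0^\tau r^*$ or $a^*=\tau r^*$, and both $a_i^*$ and $r_i^*$ have mean zero over $y_i$.

All estimates below are uniform over $\tau\in[0,T]$ for the flow and $\tau\in[\tau_0,T]$ for ridge. The constants $C$ do not depend on $R$. By Lemma A.2 and (7), write $h=ga+v+e$ with $v\in\mathcal E$ and $\|e\|=o(1)$.

**Step 1: most logits are bounded.** The loss is Lipschitz, so (7) gives $F(v)\le C+o(1)$. Let $\chi_i=\mathbf 1\{|v_i|_\infty\le R\}$. If $\chi_i=0$ and $y_i=j(v_i)$, then $\ell(v_i,y_i)\ge R$. Apply Lemma A.3 to $o\,\mathbf 1\{|v|_\infty>R,\ y=j(v)\}$, whose mean outside the cube is at least $\eta_0/2$. This yields
$$\tfrac1n\textstyle\sum_i(1-\chi_i)\le C/R+o(1).\tag{10}$$

**Step 2: the residuals converge.** We use a monotonicity argument in the manner of Minty (1962). The softmax is the 1-Lipschitz gradient of a convex function, so it is co-coercive. With (10), this gives
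$$\|r-r^*\|^2\le\langle\chi r^*,h\rangle-\langle\chi r,h\rangle+\langle\chi(r-r^*),h^*\rangle+C/R+o(1).$$
We treat each term up to an error $C/R+o(1)$.

- The first is $\langle r^*,ga\rangle$, because $\langle r^*,\chi v\rangle=o(1)$ by Lemma A.3.
- The second is at most $-\langle r,h\rangle$, by (10) and $r_i\cdot h_i\le k$.
- The third is $\langle r-r^*,ga^*\rangle+\langle r,u^*\rangle$, because $\langle r^*,u^*\rangle=o(1)$ by Lemma A.3.

Letting $R\to\infty$ after $n\to\infty$, we obtain
$$\|r-r^*\|^2\le\langle r^*,ga\rangle+\langle r,ga^*\rangle-\langle r^*,ga^*\rangle-\langle r,h\rangle+\langle r,u^*\rangle+o(1).\tag{11}$$

Set $U_\tau=2\langle a,ga^*\rangle-\langle a^*,ga^*\rangle-\|h\|_M^2$. By (9) with $\xi=ga^*$, we have $U_\tau\le o(1)$.

For ridge, the right side of (11) is $(U_\tau+\langle a,u^*\rangle)/\tau+o(1)$, which is at most $o(1)$ by (9). For the flow, integration gives
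$$\int_0^T\|r-r^*\|^2\le\tfrac12U_T+\langle a_T,u_T^*\rangle-\int_0^T\langle a,\partial_\tau u^*\rangle+o(1)\le o(1).$$

To make this pointwise in time, note that $\partial_\tau\|h'\|_M^2=2\langle h',r'\rangle\le-2\|r'\|^2$ and $\int_0^\infty\|h'\|_M^2\le\log k$. Hence $\int_{\tau_0}^\infty\|r'\|^2\le\log k/(2\tau_0)$, so $r$ is uniformly $\frac12$-Hölder on $[\tau_0,T]$. For both paths, we conclude that $\|r-r^*\|+\|a-a^*\|=o(1)$ uniformly on $[\tau_0,T]$.

**Step 3: held-out points.** The softmax is a homeomorphism from $V$ to the open simplex, and $h^*$ is bounded. By Step 2, the training average of $\min\{|h_i-h_i^*|,1\}$ is therefore $o(1)$. So is the training average of $\min\{|v_i-u_i^*|,1\}$.

The functions $o\min\{|v-u_{g\tau}(\eta)|,1\}$ are $R$-simple for large $R$. By Lemma A.3, the last average is also $o(1)$ over all $2n$ points. On held-out points, $a_i=0$ and $h_i=v_i+e_i$. This proves (a). ∎

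### A.4 Unbounded times: part (b)

Estimates are now uniform over $\tau\ge T_n$. Put
$$L=\log\tau,\qquad\tilde y_i=o_i(y_i-\eta_i)+\eta_i-\tfrac1k,\qquad\kappa^2=\frac1n\sum_{i\le2n}\frac{1-|\eta_i|^2}{2g_i}.$$
Lemma A.1 and the law of large numbers give $\|\tilde y\|_M=\kappa+o(1)$.

**Step 1: most margins are large.** We have $F(L\tilde y)\le k/\tau$, so (5) gives $F(h)\le CL^2/\tau$ with probability tending to one. All but a fraction $C/L$ of the training points then have loss at most $L^3/\tau$. At these points $h_i/L'\in\mathcal C_{y_i}$, where
$$L'=L-3\log L-1,\qquad\mathcal C_y=\{c\in V:c_y-c_j\ge1\text{ for all }j\ne y\}.$$

**Step 2: a lower bound on the norm.** We claim that
$$\textstyle\sum_y\eta_y\operatorname{dist}^2(v,\mathcal C_y)\ge1-|\eta|^2,\quad\text{with equality only if }v=\eta-\frac1k.\tag{12}$$
Write $v=\eta-\frac1k+\zeta$, and write its nearest point in $\mathcal C_y$ as $y-\frac1k+s_y$. The left side equals
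$$1-|\eta|^2+2\textstyle\sum_y\eta_y(y-\eta)\cdot s_y+\sum_y\eta_y|s_y-\zeta|^2.$$
Here $(y-\eta)\cdot s_y=\sum_j\eta_j(s_{y,y}-s_{y,j})$ is a sum of nonnegative terms, and vanishes only if $s_y=0$. This proves (12).

By Lemma A.2, write $h/L'=z+v$ with $v\in\mathcal E$. At the points of Step 1, $|z_i|\ge\operatorname{dist}(v_i,\mathcal C_{y_i})$. Fix $R$ with $\eta_0R^2\ge4$, and define
$$\psi=\begin{cases}(o/g)\operatorname{dist}^2(v,\mathcal C_y)&\text{if }|v|_\infty\le R,\\ (o/g)(R^2/2)\,\mathbf 1\{y=j(v)\}&\text{otherwise.}\end{cases}$$
This is an $R$-simple lower bound for $(o/g)\operatorname{dist}^2(v,\mathcal C_y)$. It is bounded, so the exceptional points of Step 1 contribute $o(1)$. By Lemma A.3, (12) and compactness, for every $\epsilon>0$ there is $c_\epsilon>0$ such that
$$(1+o(1))\frac{\|h\|_M^2}{L^2}\ge\kappa^2+\frac{c_\epsilon}n\#\big\{i:|v_i-\eta_i+\tfrac1k|\ge\epsilon\big\}+\frac1n\sum_{i:\,o_i=0}\frac{|z_i|^2}{g_i}-o(1).\tag{13}$$

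**Step 3: a matching upper bound.** We show that $\|h\|_M\le(\kappa+o(1))L$. For ridge, comparing the objective with its value at $L\tilde y$ gives $\|h\|_M^2\le2k+L^2\|\tilde y\|_M^2$, as required.

For the flow, let $N(s)=\frac12\|h_s\|_M^2$. We have $\langle r,\tilde y\rangle\ge0$. For $s\ge1$, (6) with $\mu=\log s$ gives $N'(s)\le\langle r_s,\tilde y\rangle\log s+k/s$. Therefore
$$\|\tilde y\|_M\|h_\tau\|_M\ge\langle a_\tau,\tilde y\rangle\ge\int_e^\tau\frac{N'(s)-k/s}{\log s}\,ds=\frac{N(\tau)}L-N(e)+\int_e^\tau\frac{N(s)\,ds}{s\log^2s}-k\log L.$$
Apply (13) with $T_n$ replaced by $T_n'=\exp\sqrt{\log T_n}$. It gives $N(s)\ge(\kappa^2/2-o(1))\log^2s$ for all $s\ge T_n'$, so the last integral is at least $(\kappa^2/2-o(1))L$. Also $N(e)\le ke$ by (7).

With $x=\|h_\tau\|_M/L$, we obtain $(\kappa+o(1))x\ge x^2/2+\kappa^2/2-o(1)$. Hence $x=\kappa+o(1)$.

The second and third terms on the right of (13) are therefore $o(1)$. So $h_i/L'=z_i+v_i$ is close to $\eta_i-\frac1k$ at all but a vanishing fraction of the held-out points. Since $L'/L\to1$, this proves (b). ∎

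## Appendix B: Other proofs for Sections 3 and 4

**Proof of Proposition 3.1.** Let $G=\operatorname{diag}(g_i)$ and $M_0=(G+\mathbf K_0/\gamma)^{-1}$. Then $0\preceq M_0\preceq G^{-1}$ and $\|M-M_0\|_{\rm op}=o(1)$.

Split $K_0$ into the contribution of the first $m$ vectors of an orthonormal basis of its RKHS and a remainder $K_{>m}$. The first part has rank at most $m$, so
$$\operatorname{tr}(G^{-1}-M_0)\le Cm+C\operatorname{tr}\mathbf K_{>m}.$$
By dominated convergence, $\mathbb E\,K_{>m}(\bar X,\bar X)\to0$ as $m\to\infty$. Hence $\|G^{-1}-M\|_F^2/n=o(1)$. The diagonal entries give (A2). Next, $M_{ii}\ge\gamma/\mathbf K_{ii}$ is bounded below, so (8) gives $\|W\|_F^2/n=o(1)$ and $\|v-Wv\|\le C\|Mv\|$.

If $v$ is the vector of values of an RKHS function $\varphi$, then $\langle v,M_0v\rangle\le(\gamma/n)\|\varphi\|^2\to0$. The functions $\psi\circ\theta$ stay in a compact subset of $L^2(P)$, so finitely many RKHS functions approximate them to any given accuracy. As $M$ is bounded, (A1) follows. ∎

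In the Gaussian example, $K=K_0\,e^{\omega\cdot\omega'}$ with $K_0=e^{-1}e^{-|\bar x-\bar x'|^2/2}$. Let $\Omega=(\omega_i\cdot\omega_j)$, so that $\|\Omega-I\|_{\rm op}=O_P(\sqrt{n/p})$. Expanding the exponential off the diagonal gives
$$\mathbf K=\mathbf K_0+(1-e^{-1})I+\mathbf K_0\circ(\Omega-I)+\text{remainder}.$$
By Schur's inequality, the Hadamard product has norm at most $\|\Omega-I\|_{\rm op}$. The remainder has expected squared Frobenius norm $O(n^2/p^2)$. So Proposition 3.1 applies with $\gamma=1-e^{-1}$ and $g\equiv1$.

**Solvability of (1).** For fixed $(b_y)$, the first equation says that $u$ minimizes $\sum_y\eta_y\ell(u+b_y,y)$. This function is coercive on $V$ with positive definite Hessian, so $u$ is a smooth function of $(b,\eta)$. The flow is then an ODE with a smooth bounded right side. For ridge, (1) is the stationarity condition of $\sum_y\eta_y[\ell(u+b_y,y)+|b_y|^2/(2\tau)]$, which is coercive in $(u,b)$ with positive definite Hessian.

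**Proof of Proposition 4.2.** (a) Let $\alpha=\log(1+w/\eta)$ and $\beta=\log(1+w/(1-\eta))$. Denote the right sides of (2) and (3) by $Z(w,\eta)$ and $\Gamma(w,\eta)$.

Write the training margins for the two labels as $m_\pm=\pm z+d_\pm$. Then (1) reads
$$\frac{\eta}{1+e^{m_+}}=\frac{1-\eta}{1+e^{m_-}},\qquad d_\pm'=\frac2{1+e^{m_\pm}},\qquad d_\pm(0)=0.$$
Take $z=Z$, $d_+=(1-\eta)(\alpha+\beta)$ and $d_-=\eta(\alpha+\beta)$. Then $1+e^{m_+}=\frac{1+w}{1-\eta}$ and $1+e^{m_-}=\frac{1+w}\eta$, so the constraint holds. The ODEs reduce to $(\alpha+\beta)'=2/(1+w)$. This follows from (3), because
$$\partial_w\Gamma=2+\frac{1-\eta}{\eta+w}+\frac\eta{1-\eta+w}=(1+w)\,\partial_w(\alpha+\beta).$$

By symmetry, assume $\eta\ge\frac12$. Then
$$\partial_wZ=\frac{w(2\eta-1)}{(\eta+w)(1-\eta+w)}\in[0,1].\tag{14}$$
This gives the monotonicity in $\tau$ and, since $w=2\tau\eta(1-\eta)+O(\tau^2)$, the expansion. It also gives $|z_\tau|\ge|\operatorname{logit}\eta|$, so $z_\tau$ is onto. Finally, using $\alpha\ge w/(\eta+w)$,
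$$\partial_\eta Z=\frac1\eta+\frac1{1-\eta}+\alpha+\beta-\frac w{\eta+w}-\frac w{1-\eta+w}>\beta+\frac1{1-\eta}\ge\partial_\eta\Gamma.$$
As $\partial_w\Gamma\ge2$, we conclude that $\partial_\eta z_\tau=\partial_\eta Z-\partial_wZ\,\partial_\eta\Gamma/\partial_w\Gamma>0$.

(b) The vector $b_y$ is the unique minimizer of $\ell(u+b,y)+|b|^2/(2\tau)$, so it is determined by $(u,\tau)$. The first equation of (1) says that $\eta$ is stationary for the stated chain. All transition probabilities are positive, so the stationary distribution is unique. ∎

**Proof of Corollary 4.3.** First, $u_\tau(\eta)/\log\tau\to\eta-\frac1k$ uniformly on $\Delta^\circ$. To see this, take any $\tau_m\to\infty$ and $\eta_m\in\Delta^\circ$. Use a fixed homogeneous spiked kernel and the constant probabilities $\eta_m$. Choose increasing $n_m$ so that Theorem 4.1(a) holds at time $\tau_m$ with error and failure probability below $1/m$. Theorem 4.1(b), applied along $(n_m)$, gives the claim.

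By the definition of $\pi_\tau$,
$$|u_\tau(\pi_\tau(f_\tau))-u_\tau(\eta)|\le2|f_\tau-u_\tau(\eta)|.$$
On $[\tau_0,T]$, injectivity and compactness turn this into the first claim of (4). A diagonal argument extends it to $[\tau_0,T_n]$ for some $T_n\to\infty$. For $\tau\ge T_n$, divide the display by $\log\tau$ and use Theorem 4.1(b). This last step needs no injectivity, so it also covers the flow with $k\ge3$.

The calibrated score $\bar\eta_{f_\tau}=\mathbb E[\eta|f_\tau]$ is at least as close to $\eta$ in $L^2$ as $\pi_\tau(f_\tau)$ is. A finite concave entropy is uniformly continuous on $\Delta^\circ$. This proves the second claim of (4). The Brier formula follows from $\mathcal K(f)=\mathbb E|\sigma(f)-\bar\eta_f|^2$. For the logloss, the conditional risk is at least $\max_jf_j-\eta\cdot f\ge0$, while $\mathcal R\le\log k$. Theorem 4.1(b) gives the stated bound. ∎

## Appendix C: Proof of Theorem 5.1

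### C.1 Notation

Here $y\in\{0,1\}$, $\sigma$ is the sigmoid, and logits are scalar. Arrays are indexed by the $n$ training points only, with $\langle a,b\rangle=\frac1n\sum_ia_ib_i$. Let $\Phi:H\to\mathbb R^n$ be evaluation at the inputs, and set
$$M=\nu(\Phi\Phi^*+\nu)^{-1},\qquad\mathcal I=\nu^{-1}\Phi^*M.$$
The training logits $h$ and the coefficients $a=Mh$ satisfy $a'=2(y-\sigma(h))$. Off the training set, the logit equals $q_\tau=\nu^{-1}\Phi^*a=\mathcal Ih$, and $h=\Phi q+a$. Spectral calculus gives $0\preceq M\preceq I$ and
$$\Phi\mathcal I=I-M,\quad\nu\|\mathcal Iv\|_H^2=\langle v,M(I-M)v\rangle,\quad\|\Phi\varphi\|_M^2\le\nu\|\varphi\|_H^2,\quad\|\mathcal I\Phi\varphi-\varphi\|_H\le\|\varphi\|_H.\tag{15}$$

Let $u_\tau^*=z_\tau\circ\eta$, let $b_i^*$ be the memorized part of the logit in (1), and put $h^*=\Phi u^*+b^*$ and $\delta=h-h^*$. Given the inputs, the $b_i^*$ are independent and centered, and they and their time derivatives are bounded on $[0,1]$.

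For $s>d/2$, the $H$-norm of a composition $\psi\circ\eta$ is bounded in terms of $\|\eta\|_H$ and finitely many derivatives of $\psi$ near the range of $\eta$ (Runst and Sickel, 1996, Chapter 5). Hence $\|\partial_\tau^ju^*\|_H\le C$ for $j\le2$ and $\tau\le1$.

Let $\lambda_\xi=(1+|\xi|^2)^{-s}$ and $\operatorname{df}(\mu)=\sum_\xi\lambda_\xi/(\lambda_\xi+\mu)\le C\mu^{-d/2s}$. Since $s>d$ and $\nu\ge1/n$, we have $\operatorname{df}(\nu)/\sqrt n\to0$. With probability tending to one, every $\varphi\in H$ satisfies
$$\frac{\|\varphi\|_\infty^2}{\operatorname{df}(\nu)}\le\|\varphi\|_{L^2}^2+\nu\|\varphi\|_H^2\le2\big(\|\Phi\varphi\|^2+\nu\|\varphi\|_H^2\big).\tag{16}$$
The first inequality is Cauchy–Schwarz for the Fourier series. For the second, let $\Sigma=\mathbb E\,\Phi^*\Phi$. The operator $(\Sigma+\nu)^{-1/2}(\Phi^*\Phi-\Sigma)(\Sigma+\nu)^{-1/2}$ has expected squared Hilbert–Schmidt norm at most $\operatorname{df}(\nu)^2/n\to0$.

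For $T\in(0,1]$, define
$$Q=I+M/T,\qquad Z_T=\max_{j=1,2}\ \sup_{\tau\le1}\big\langle\partial_\tau^jb^*,(I-M)Q^{-1}\partial_\tau^jb^*\big\rangle,\qquad D_T=\nu/T+Z_T.$$
Then $Z_T$ is nondecreasing, and $Z_T/T$ and $D_T/T$ are nonincreasing.

An eigenvalue $\mu$ of $\Phi\Phi^*$ gives an eigenvalue of $(I-M)Q^{-1}$ that is at most $\mu/(\mu+\nu/T)$. Use $\sup_{\tau\le1}\|x_\tau\|^2\le2\|x_0\|^2+2\int_0^1\|x_\tau'\|^2$, the independence of the labels, and Jensen's inequality for the trace of a concave function. This gives
$$\mathbb EZ_T\le C\operatorname{df}(\nu/T)/n.\tag{17}$$
In particular, $\sqrt n\,Z_1=o(1)$.

### C.2 A quantitative version of the law

**Lemma C.1.** *There is a constant $C$ such that, with probability tending to one uniformly over $\mathcal P$, every $T\in(0,1]$ satisfies*
$$\|q_T\|_\infty\le C,\qquad\|q_T-u_T^*\|_{L^2}^2+\frac1T\int_0^T\|\delta\|^2\le CD_T,\qquad\|q_T\|_H^2\le C(1+TZ_T/\nu).$$

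*Proof.* Work on the event (16). Suppose for now that $\|q_\tau\|_\infty\le R$ for all $\tau\le T$. Then $h$ and $h^*$ are bounded, so $\sigma'\ge c_R>0$ between them. Only constants with the subscript $R$ depend on $R$. The error satisfies
$$M\delta'=-2(\sigma(h)-\sigma(h^*))+\rho,\qquad\rho=(I-M)\partial_\tau b^*-M\Phi\,\partial_\tau u^*.$$
Put $E_T=Z_T+\nu T\le D_T$. Since $MQ^{-1}\preceq TI$, (15) gives
$$\|\rho\|_{Q^{-1}}^2+\|\rho'\|_{Q^{-1}}^2\le CE_T,\qquad\|\delta_0\|_M^2=\|\Phi u_0^*\|_M^2\le C\nu.$$

*Energy estimate.* Pairing the equation with $\delta$ gives
$$\tfrac12\partial_\tau\|\delta\|_M^2\le-c_R\|\delta\|^2+\tfrac{c_R}T\|\delta\|_M^2+C_RE_T.$$
Since $c_R\le\frac14$, Grönwall's inequality yields
$$\sup_{\tau\le T}\|\delta\|_M^2+c_R\int_0^T\|\delta\|^2\le C\nu+C_RTE_T.\tag{18}$$

*Estimate at time $T$.* Let $B$ be the average over $i$ of the Bregman divergence of $\log(1+e^x)$ at $h_i$, relative to $h_i^*$. Set $J=2B-\langle\rho,\delta\rangle$. Differentiating and using the equation,
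$$J'=-\|\delta'\|_M^2+2\big\langle\sigma(h)-\sigma(h^*)-\sigma'(h^*)\delta,\ \partial_\tau h^*\big\rangle-\langle\rho',\delta\rangle.$$
So both $J$ and $J'$ are at most $C\|\delta\|_Q^2+CE_T$. By (18),
$$J(T)=\frac1T\int_0^T(J+\tau J')\,d\tau\le C_RD_T.$$
Since $2B\ge c_R\|\delta\|^2$, Young's inequality and (18) give $\|\delta_T\|_Q^2\le C_RD_T$.

*Test predictions.* At time $T$, decompose
$$q-u^*=\mathcal I\delta+\mathcal Ib^*+(\mathcal I\Phi u^*-u^*),$$
and put $|\varphi|_T^2=\|\Phi\varphi\|^2+(\nu/T)\|\varphi\|_H^2$. By (15), the first term has $|\cdot|_T^2\le\|\delta\|_Q^2$, and the third has $|\cdot|_T^2\le C\nu/T$. For the second, $b_0^*=0$ and $Q\preceq(2/T)I$ give
$$|\mathcal Ib_T^*|_T^2\le T^{-1}\langle b_T^*,(I-M)b_T^*\rangle\le2Z_T.$$
For the $H$-norm, we use $\nu\|\mathcal I\delta\|_H^2\le\|\delta\|_M^2$ and (18). Altogether,
$$|q_T-u_T^*|_T^2\le C_RD_T,\qquad\|q_T\|_H^2\le C+C_R(TZ_T/\nu+T^2).\tag{19}$$

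*Removing the boundedness assumption.* Note that $\nu\sqrt n\to0$. If $T\le\nu\sqrt n$, the second bound of (19) gives $\|q_T\|_\infty\le C+o(1)$. If $\nu\sqrt n\le T\le1$, the first bound and (16) give
$$\|q_T-u_T^*\|_\infty^2\le C_R\operatorname{df}(\nu)(n^{-1/2}+Z_1)=o(1).$$
In both cases $\|q_T\|_\infty\le C+o(1)$, uniformly in $T$, with $C$ independent of $R$. Take $R=C+1$. With probability tending to one, the continuous function $\|q_\tau\|_\infty$ then cannot reach $R$ on $[0,1]$. The lemma follows from (16), (18) and (19). ∎

### C.3 Upper bounds

For bounded logits, the excess logloss is comparable to the squared $L^2$ distance to $u_0^*=\operatorname{logit}\eta$.

At $T=\nu/\varepsilon_n$, (17) gives $D_T=O_P(\varepsilon_n)$. By Proposition 4.2 and compactness, $\operatorname{logit}\circ\,z_T^{-1}$ is Lipschitz on bounded sets, uniformly over $T\le1$. It maps $u_T^*$ to $u_0^*$. Lemma C.1 thus proves (a).

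For (b), put $\tau_1=\nu^{1/5}$, so that $\nu/\tau_1=\tau_1^4\ge\varepsilon_n$. Then (17) gives $\mathbb ED_{\tau_1}\le C\tau_1^4$. By (3) and (14),
$$|u_T^*-u_0^*|\asymp T^2|2\eta-1|\qquad(T\le1).\tag{20}$$
So the excess risk at time $\tau_1$ is $O_P(\tau_1^4)$.

### C.4 Lower bound

For an integer $m\to\infty$ to be chosen, write $c_1=\cos2\pi x_1$, $s_1=\sin2\pi x_1$, $c_m=\cos2\pi mx_2$ and $s_m=\sin2\pi mx_2$. Set
$$\eta=\tfrac12+\tfrac18c_1+\tfrac18\omega\,c_m\in\mathcal P,\qquad\omega=(1+m^2)^{-s/2}.$$
Constants may now depend on $A$ and $\epsilon$, but not on $m$ or $n$. By Markov's inequality, $D_{\tau_1}\le C\tau_1^4$ with probability at least $1-\epsilon/3$. On this event, $D_T\le C\tau_1^3T$ for $T\in[\tau_1,1]$.

**Step 1: the loss stops early.** By comparison with time $\tau_1$, the excess risk at $\hat\tau$ is at most $C\tau_1^4$. For $T\in[\tau_1,1]$, Lemma C.1 and (20) show that the excess risk at $T$ is at least $cT^4-C\tau_1^3T$. This excludes $\hat\tau\in[C_1\tau_1,1]$ for a large constant $C_1$.

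For $\tau\ge1$, we use Theorem 4.1, which applies by Proposition 3.1. Part (a) holds on $[1,T_n]$ for some $T_n\to\infty$, and part (b) covers all later times. On $\{c_1\ge\frac12\}$, we have $2\eta-1\ge c$ and $z_\tau(\eta)-u_0^*\ge z_1(\eta)-u_0^*\ge c$. So, with probability tending to one, the excess risk is bounded below by a constant for all $\tau\ge1$.

Consequently, with $q=q_{\hat\tau}$,
$$\hat\tau\le T:=C_1\tau_1,\qquad\|q-u_0^*\|_{L^2}\le C\tau_1^2,\qquad\|q\|_H\le C.\tag{21}$$

**Step 2: frequency $m$ has not been learned.** The function $s_1^2c_m$ is half the difference of $c_m$ and $c_m\cos4\pi x_1$. Let $\varphi$ be either of these. It is an eigenfunction of the integral operator of $K_0$, with eigenvalue at most $\omega^2$. Hence
$$\Big|\int q\varphi\Big|\le\frac{\omega^2}\nu\,|\langle a_{\hat\tau},\Phi\varphi\rangle|.$$
Since $\partial_\tau(a-b^*)=-2(\sigma(h)-\sigma(h^*))$, Lemma C.1 gives $\|a-b^*\|\le\int_0^T\|\delta\|\le C\tau_1^3$ on $[0,T]$. Moreover,
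$$\mathbb E\sup_{\tau\le T}|\langle b^*,\Phi\varphi\rangle|\le\int_0^T\mathbb E|\langle\partial_\tau b^*,\Phi\varphi\rangle|\le\frac{CT}{\sqrt n}\le C\tau_1^3.$$
Outside a further event of probability $\epsilon/3$, we therefore have
$$\Big|\int q\,s_1^2c_m\Big|\le C_2\,\omega^2/\tau_1^2.\tag{22}$$
On the other hand, let $c_0=\frac14\int c_1\operatorname{logit}(\frac12+\frac18c_1)>0$. By (21), $\int q\,c_1s_m^2\to2c_0$. Choose $m$ to be the least integer with $\omega\le c_0\tau_1^2/(2C_2)$. Then $m\to\infty$ and $\omega\asymp\tau_1^2$.

**Step 3: no recalibration recovers it.** Write $\{\varphi,\psi\}=\partial_1\varphi\,\partial_2\psi-\partial_2\varphi\,\partial_1\psi$, and let $\chi=s_1s_m/m$. Since $s>d/2+1$, the function $q$ is $C^1$.

For continuous $G$ with primitive $\hat G$, integration by parts gives $\int G(q)\{q,\chi\}=\int\{\hat G(q),\chi\}=0$. Thus the image of the signed measure $\{q,\chi\}\,dx$ under $q$ is zero, and the identity holds for every bounded measurable $G$. A second integration by parts gives
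$$\int(\eta-G(q))\{q,\chi\}=\int q\,\{\chi,\eta\}=\frac{\pi^2}2\Big(\int q\,s_1^2c_m-\omega\int q\,c_1s_m^2\Big).$$
By (22) and the choice of $m$, the right side has absolute value at least $c\,\omega$ for large $n$. The gradient of $\chi$ is bounded, so $\|\{q,\chi\}\|_{L^2}\le C$ by (21). Hence $\|\eta-G(q)\|_{L^2}\ge c\,\tau_1^2$ for every such $G$.

Take $G(q)=\mathbb E[Y|q]$. By Pinsker's inequality,
$$\mathcal R(f_{\hat\tau})-\operatorname{Risk}^*\ge2\|\eta-G(q)\|_{L^2}^2\ge c\,\tau_1^4=c\,\nu^{4/5}.\qquad∎$$
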